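\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\mm}{\mathfrak m}
\newcommand{\tp}{\mathsf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Eigenvalue variances for covariance matrices\\ with two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} {\it We study the variance of individual eigenvalues of a covariance matrix whose i.i.d.\ entries are only assumed to have finite variance. We obtain an explicit asymptotic formula, valid from the left edge through the bulk, and characterize the entry laws for which the Gaussian variance bounds hold. In the bulk, the truncated fourth moment must grow at most logarithmically. The critical tail exponent is $8/3$ for the smallest eigenvalue and $4+8/(3k)$ for the $k$-th largest. We also characterize the laws for which the expected squared $2$-Wasserstein distance to the Marchenko--Pastur law is $O(n^{-2}\log n)$. The proofs embed the entries in martingales having the bracket of Brownian motion.}

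\bigskip\bigskip

The eigenvalues of a large Gaussian covariance matrix fluctuate very little: their variance is of order $n^{-2}\log n$ in the bulk and $n^{-4/3}$ at a soft edge. This paper determines for which other entry laws such bounds hold, and what replaces them when they fail.

Let $\xi$ be a centered random variable with $\E|\xi|^2=1$. It is either real ($\beta=1$), or complex with independent real and imaginary parts of equal variance ($\beta=2$). Let $X$ be an $m\times n$ matrix of independent copies of $\xi$, where $m=m(n)$ and
\[1<A_1\le y:=m/n\le A_2.\]
Denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $S_{m,n}=\frac1nX^*X$ and by $L_{m,n}$ their empirical measure. The Marchenko--Pastur law $\mu_{m,n}$ has density $\frac1{2\pi x}\sqrt{(4y-(x-1-y)^2)_+}$. We write its quantile of order $j/n$ as
\[\gamma_j=1+y-2\sqrt y\cos\alpha_j,\qquad 0<\alpha_j\le\pi.\]
With $\hat\jmath=\min(j,n+1-j)$, the local spacing and the Gaussian order of the variance are
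\[\sigma_j=n^{-2/3}\hat\jmath^{\,-1/3},\qquad \Theta_j=\sigma_j^2\log(1+\hat\jmath).\]

Dallaporta \cite{Da} proved that $\Var(\lambda_j)\le C\Theta_j$ for $\eta n\le j\le n-K\log n$ and for $j=n$, when the entries have exponential decay and share their first four moments with a Gaussian. Her proof builds on the Gaussian results of Su \cite{Su} and of Ledoux and Rider \cite{LR}. The left part of the spectrum remained open there, so that her rate of convergence in Wasserstein distance is conditional. For Wigner matrices, moment matching was later removed in the bulk by Landon and Sosoe \cite{LS}, who expand the variance up to $o(n^{-2})$ when all moments are finite. It was removed at the edge by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ}, for stretched exponential tails. Feng \cite{Fe} derives variance bounds for heavy tails from the Lipschitz property of eigenvalues.

More is known about limit laws. Ding and Yang \cite{DY} showed that $\lambda_n$ has Tracy--Widom fluctuations if and only if the tail
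\[\tp(x)=\P(|\xi|>x)\]
is $o(x^{-4})$. The closest work to ours on heavy tails is that of Bao, Lee and Xu \cite{BLX}. For a class of symmetric laws with a density and a power tail of exponent in $(2,4)$, they proved that the limit law of $\lambda_1$ changes from Tracy--Widom to Gaussian at the exponent $8/3$. Limit laws do not bound variances from above, and at the right edge the two thresholds turn out to differ.

Our first result requires no assumption on the tail. Set $\tau_n=\E\min(|\xi|^4,n^2)\le n$ and
\[h_j^2=\frac{\gamma_j^2}{\sin^2\alpha_j}\,\E\Big[\arg^2\Big(1+\frac{e^{i\alpha_j}|\xi|^2}{\sqrt{mn}}\Big)\Big],\qquad
V_j=\frac{\gamma_j^2}{\sin^2\alpha_j}\,\frac{\log(1+j)}{\beta mn}+h_j^2.\]
For $j\le(1-\eta)n$ we have $\sin\alpha_j\asymp\alpha_j\asymp(j/n)^{1/3}$ and $\arg(1+te^{i\alpha_j})\asymp\alpha_j\min(t,1)$ for $t\geq0$. Hence
\begin{equation}\label{order}
h_j^2\asymp\frac{\tau_n}{n^2},\qquad V_j\asymp\Theta_j+\frac{\tau_n}{n^2}.
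\end{equation}

\begin{thm}[from the left edge through the bulk]\label{left}
Let $0<\eta\le\frac12$. There is a constant $C$ such that, for $n$ large and all $1\le j\le(1-\eta)n$,
\[\Var(\lambda_j)\le CV_j.\]
Moreover, $\Var(\lambda_j)/V_j\to1$ along every sequence of pairs $(n,j)$ in this range for which $j+\tau_nn^{-2/3}\to\infty$.
\end{thm}

\begin{cor}\label{iff}
(a) Let $\eta n\le j(n)\le(1-\eta)n$. Then $\Var(\lambda_j)=O(n^{-2}\log n)$ if and only if $\E[|\xi|^4\1_{|\xi|\le x}]=O(\log x)$.

(b) $\Var(\lambda_1)=O(n^{-4/3})$ if and only if $\tp(x)=O(x^{-8/3})$.
\end{cor}

\begin{thm}[on the whole spectrum]\label{whole}
Suppose that $\E|\xi|^4<\infty$. There are $\delta,C>0$ such that, with $t_n=\E[|\xi|^4\1_{|\xi|>\delta\sqrt n}]$, for $n$ large and all $1\le j\le n$,
\[\E(\lambda_j-\gamma_j)^2\le C\Theta_j+(Ct_n)^{n+1-j}.\]
\end{thm}

Since $t_n\to0$, a fourth moment gives the bound $C\Theta_j$ for all $1\le j\le n-K\log n$, whatever $K>0$. The largest eigenvalues require more.

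\begin{thm}[at the right edge]\label{right}
For each fixed $k\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Var(\lambda_{n+1-k})=O(n^{-4/3})$;
\item[(ii)] $\tp(x)=O(x^{-4-8/(3k)})$;
\item[(iii)] $\E(\lambda_j-\gamma_j)^2=O(\Theta_j)$ uniformly in $1\le j\le n+1-k$.
\end{itemize}
In particular, the Gaussian bounds hold for all eigenvalues if and only if $\tp(x)=O(x^{-20/3})$.
\end{thm}

\begin{cor}\label{wass}
$\E[W_2^2(L_{m,n},\mu_{m,n})]=O(n^{-2}\log n)$ if and only if $\tp(x)=O(x^{-6}\log x)$. Here $W_2$ is the $2$-Wasserstein distance.
\end{cor}

Unlike \cite{Da}, we assume that the entries are identically distributed and, in the complex case, have independent real and imaginary parts. When $j$ and $\tau_nn^{-2/3}$ both stay bounded, Theorem \ref{left} gives only an upper bound.

The proofs write $X^*/\sqrt n$ as the terminal value of a matrix martingale. Its initial value has small variance but carries the heavy tails. Its increments have exactly the Brownian bracket, apart from a few entries. We then follow the resolvent along characteristics. The initial value produces the term $h_j^2$, and the increments produce the logarithm.

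Several ingredients come from earlier work. Von Soosten and Warzel \cite{SW} used martingales with non-Gaussian marginals, together with characteristics, to prove a weak local law in the bulk. Our stopping argument is modelled on those of Huang and Landon \cite{HL} and Adhikari and Huang \cite{AH} for Dyson Brownian motion. The embedding is a time change of Eldan's stochastic localization \cite{El}. Conditioning on the heavy part of the matrix, and centering at a location that depends on it, is an idea used in \cite{BLX}, following \cite{ALY}. The characteristics parametrize the equation of Dozier and Silverstein \cite{DS}.

Section \ref{s1} constructs the martingale and the characteristics. Section \ref{s2} proves deviation inequalities conditionally on the initial value. The three theorems are proved in Section \ref{s3}, and Corollary \ref{wass} in Section \ref{s4}.

Throughout, $n$ is large, $\eps=1/30$, $\kappa>0$ is a small constant and $T=1-\kappa^2$. Constants in $O(\kappa)$ depend only on $A_1,A_2,\eta$. The constants $C,c$ and those in $\lesssim,\asymp$ may also depend on $\kappa$ and on the law of $\xi$, unless stated otherwise. We use the following standard facts.
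\begin{itemize}
\item A perturbation of rank $k$ changes the counting function of the singular values by at most $k$.
\item (Freedman's inequality \cite[Lemma 2.1]{vG}.) A real martingale $M$ starting at $0$, with jumps at most $b$ and bracket $\langle M\rangle\le v$, satisfies $\P(\sup|M|\ge x)\le2e^{-x^2/(2v+2bx)}$.
\item (\cite[Chapter VIII]{JS}.) Consider real martingales starting at $0$ whose jumps tend to $0$ uniformly and whose terminal brackets tend to $1$ in probability. Their terminal values converge in law to $N(0,1)$.
\item (\cite[Corollary 3.12, Remark 3.13]{BH}.) Let $Z$ be an $n\times m$ matrix with independent centered entries, bounded by $b$ and of variance at most $\sigma^2/m$. Then, with $C$ universal,
\begin{equation}\label{bvh}
\P(\|Z\|\ge C\sigma+t)\le Cm\,e^{-t^2/(Cb^2)}.
\end{equation}
\end{itemize}

\section{A martingale representation}\label{s1}

\subsection{Embedding the entries}

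\begin{lem}\label{embed}
Let $\xi$ be real. There are a c\`adl\`ag martingale $(\xi_s,\mathcal F_s)_{0\le s\le T}$ and an $\mathcal F_0$-measurable variable $J\ge1$ such that $\xi_T$ has the law of $\xi$, and
\[\langle\xi\rangle_s=s,\qquad|\xi_s|\le J/2,\qquad \P(J>x)\le2\tp(x/2)\ \text{ for large }x.\]
In particular, $\E\xi_0^2=\kappa^2$ and $\E J^2<\infty$.
\end{lem}

\begin{proof}
Let $P$ be the law of $\xi$ and $P_0$ its conditioning to $[-K,K]$. Take $K\ge10$ so large that $P_0$ has mean in $[-1,1]$ and variance greater than $T$. For $|a|>K$ put
\[P_a=(1-4a^{-2})\delta_a+4a^{-2}P_0.\]
Its variance is at least $4a^{-2}(1-4a^{-2})(|a|-1)^2>1$. Let $Y$ have law $(1-4a^{-2})^{-1}P(da)$ on $\{|a|>K\}$, the remaining mass being at $0$. The mixture $\E P_Y$ equals $P$ outside $[-K,K]$ and is proportional to $P_0$ inside, so it equals $P$. We may thus suppose that $\xi$ has law $P_Y$ given $Y$. Set $J=2\max(K,|Y|)$.

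Add an independent Brownian motion to $t\xi$ and call the result $Z_t$. Let $(\mathcal G_t)$ be the usual filtration of $Y$ and $Z$. Given $\mathcal G_t$, the law of $\xi$ is proportional to $e^{xZ_t-tx^2/2}P_Y(dx)$. Its mean and variance are continuous in $t$. The variance starts above $T$, and tends to $0$ because $Z_t/t\to\xi$. For $s<T$ let
\[t(s)=\inf\{t:\Var(\xi\mid\mathcal G_t)<T-s\},\]
and let $t(T)=\infty$. These stopping times are nondecreasing and right-continuous in $s$. Put $\mathcal F_s=\mathcal G_{t(s)}$ and $\xi_s=\E[\xi\mid\mathcal F_s]$. Then $\E[\xi^2\mid\mathcal F_s]=\xi_s^2+T-s$, so $\xi_s^2-s$ is a martingale.
\end{proof}

Apply the lemma independently to the entries of the $n\times m$ matrix $W=X^*/\sqrt n$. In the complex case, apply it to the normalized real and imaginary parts, and let $J_{ik}$ be the larger of the two variables $J$. Call the entry $(i,k)$ \emph{frozen} if $J_{ik}>n^{1/2-\eps}$. A frozen entry is revealed at time $0$ and kept at its terminal value.

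This defines a process $(W_s)_{s\le T}$ with $W_TW_T^*=S_{m,n}$. The matrix $B=W_0$ has i.i.d.\ entries, distributed as $b/\sqrt n$ with $\E b=0$ and $\E|b|^2\le2\kappa^2$. Let $\mu_B$ be the empirical spectral measure of $BB^*$.

We work in two settings, (L) for the left part of the spectrum and (F) for the full spectrum. A probability measure $\mu$ on $[0,\infty)$ is \emph{admissible} if
\[\text{(L)}\quad\int\min(\lambda,1)\,d\mu\le\kappa,\qquad\text{respectively}\qquad\text{(F)}\quad\mu([0,\kappa])=1.\]
An \emph{admissible flow} is a process $(W_s)_{s\le T}$ with independent real coordinates and deterministic $B=W_0$, $J_{ik}$ and frozen set, such that:
\begin{itemize}
\item $\mu_B$ is admissible;
\item frozen entries are constant, and each real coordinate of any other entry is a martingale with bracket $s/(\beta n)$ and jumps at most $J_{ik}/\sqrt n\le n^{-\eps}$;
\item each row and column has at most $n^{1/4}$ frozen entries, and $\sum J_{ik}^2\le Cn$ over its other entries;
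\item there are at most $\nu n$ frozen entries in all, where $1\le\nu\le n^{1/4}$.
\end{itemize}

Outside an event of probability $e^{-n^c}$, our process is, conditionally on the information at time $0$, an admissible flow of type (L) with
\begin{equation}\label{nu}
\nu=1+2m\P(J_{11}>n^{1/2-\eps})\lesssim1+\tau_nn^{-1+4\eps}.
\end{equation}
Indeed, the last two conditions follow from Bernstein's inequality and $\E J^2<\infty$. For the first, $\int\min(\lambda,1)d\mu_B$ has mean at most $2A_2\kappa^2$ and changes by at most $1/n$ when a column is replaced. By the bounded differences inequality, it exceeds $\kappa/2$ with probability at most $e^{-cn}$.

The coordinates of a flow have continuous brackets, hence no fixed discontinuities. Being independent, they never jump together. It\^o's formula therefore takes the following form. For a non-frozen real coordinate direction $e$ at $(i,k)$, write $\nabla_{e,t}f=(f(W+te)-f(W))/t$. There are predictable probability measures $\mathsf k_e(s,dt)$ on $\{|t|\le J_{ik}/\sqrt n\}$ such that the drift and the bracket of a smooth function $f(s,W_s)$ have the respective densities
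\begin{equation}\label{ito}
\partial_sf+\frac1{\beta n}\sum_e\int\frac{\nabla_{e,t}f-\nabla_{e,0}f}{t}\,\mathsf k_e(s,dt),\qquad
\frac1{\beta n}\sum_e\int|\nabla_{e,t}f|^2\,\mathsf k_e(s,dt).
\end{equation}
The integrands are evaluated at $W_{s-}$ and extended by continuity to $t=0$. The atom at $0$ accounts for the continuous martingale part.

\subsection{Characteristics and classical locations}

Let
\[\mathcal A=\{w=-\varrho e^{-i\alpha}:\ \tfrac12(1+\sqrt{A_1})\le\varrho\le\varrho_1,\ |\alpha|\le\alpha^*\},\]
where $\varrho_1$ is large depending on $A_2$. In case (F), $\alpha^*=\pi$. In case (L), choose $\alpha^*<\pi$ so that $\mu_{m,n}$ gives mass at most $\eta/4$ to $[1+y-2\sqrt y\cos\alpha^*,\infty)$. The constant $\kappa$ is chosen small after this. For an admissible $\mu$, define
\begin{gather*}
\varphi(w)=\int\frac{d\mu(\lambda)}{\lambda-w},\qquad\psi=w\varphi-(y-1),\\
u_s=w-s\psi,\qquad v_s=1-s\varphi,\qquad z_s=u_sv_s,\qquad\mm_s=\varphi/v_s.
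\end{gather*}
For $\Im w>0$, with principal logarithms, put
\[\mathcal L_s(w)=n\int\log(\lambda-w)\,d\mu(\lambda)-(m-n)\log v_s+ns\varphi\psi.\]
Since $\varphi u_s-\psi v_s=y-1$, any variation of $(w,\varphi)$ at fixed $s$ satisfies
\begin{equation}\label{form}
\mm_s\,dz_s=\varphi\,dw-s\,d(\varphi\psi)+(y-1)\,d\log v_s.
\end{equation}
With primes denoting derivatives in $w$, these two relations give
\begin{equation}\label{ident}
\mathcal L_s'=-n\mm_sz_s',\qquad\partial_sz_s=-2z_s\mm_s+y-1.
\end{equation}

On a fixed neighbourhood of $\mathcal A$ we have $\varphi=-1/w+O(\kappa)$. Hence $|v_s|\asymp1$ there, and
\[z_s=w+s(1+y)+s^2y/w+O(\kappa),\qquad\mm_s=-(w+s)^{-1}+O(\kappa).\]
The errors are analytic and real on the real axis. For such an error $f$, the quotient $\Im f/\Im w$ is smooth and is $O(\kappa)$ together with its first derivatives. Also $f'=\Im f/\Im w+O(\kappa|\Im w|)$. Thus
\begin{equation}\label{geo}
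\begin{gathered}
Q_s:=\frac{\Im z_s}{\Im w}=1-\frac{s^2y}{|w|^2}+O(\kappa),\qquad\frac{\Im\mm_s}{\Im w}=\frac1{|w+s|^2}+O(\kappa),\\
z_s'=Q_s+\Big(\frac{2is^2y\bar w}{|w|^4}+O(\kappa)\Big)\Im w.
\end{gathered}
\end{equation}
The first relation may be differentiated in $w$ and $s$.

By the implicit function theorem, $\{w\in\mathcal A:\Im w\ge0,\ Q_T(w)=0\}$ is an arc $\varrho=\sqrt y+O(\kappa)$, parametrized by $\alpha\in[0,\alpha^*]$. On it $z_T$ is real, and \eqref{geo} gives
\[\frac{dz_T}{d\alpha}=(1+O(\kappa))\,2\sqrt y\sin\alpha,\qquad
\Im\mm_T=(1+O(\kappa))\frac{\sqrt y\sin\alpha}{1+y-2\sqrt y\cos\alpha}.\]
Along the arc, $a=-\pi^{-1}\Im\mathcal L_T$ starts at $0$ and satisfies $da=\frac n\pi\Im\mm_T\,dz_T$. Up to a factor $1+O(\kappa)$, this is the mass element of $n\mu_{m,n}$ in the variable $\alpha$. In case (F), $a$ ends at exactly $n$.

For $0\le a\le(1-\eta/2)n$ in case (L), and $0\le a\le n$ in case (F), let $w_a$ be the corresponding point of the arc. The \emph{classical location} is $\gamma_a^\mu=z_T(w_a)$. With $\bar a=\min(a,n-a)$,
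\begin{equation}\label{spacing}
\Im w_a\asymp(\bar a/n)^{1/3},\qquad
\frac{d\gamma_a^\mu}{da}=\frac\pi{n\Im\mm_T(w_a)}\asymp n^{-2/3}\bar a^{-1/3}.
\end{equation}
In case (L), the angle of $w_j$ is $(1+O(\kappa))\alpha_j$, and
\begin{equation}\label{dens}
n\Im\mm_T(w_j)=(1+O(\kappa))\sqrt{mn}\,\sin\alpha_j/\gamma_j.
\end{equation}

Let $\mu^0,\mu^1$ be admissible, $\mu^t=(1-t)\mu^0+t\mu^1$, and $\Psi(w)=n\int\log(\lambda-w)\,d(\mu^1-\mu^0)$. By \eqref{form}, $d\mathcal L_T=\Psi\,dt-n\mm_T\,dz_T$. Keeping $a$ fixed, we obtain
\begin{equation}\label{vary}
\gamma_a^{\mu^1}-\gamma_a^{\mu^0}=\int_0^1\frac{\Im\Psi(w_a^t)}{n\Im\mm_T^t(w_a^t)}\,dt.
\end{equation}
In case (L), suppose the two distribution functions differ by at most $k/n$. The total variation of $\lambda\mapsto\arg(\lambda-w)$ on $[0,\infty)$ is $|\alpha|$, so
\begin{equation}\label{rank}
|\Im\Psi(w)|\le k|\alpha|\lesssim k|\Im w|,\qquad|\gamma_a^{\mu^1}-\gamma_a^{\mu^0}|\lesssim k/n.
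\end{equation}

Finally, call $w_*\in\mathcal A$ a \emph{centre} if $\iota:=\Im w_*\ge0$ and $\rho:=Q_T(w_*)>0$. To a centre we attach
\[r_s=\rho+T-s,\quad\omega_s=r_s+\iota,\quad D_s=nr_s\omega_s^2,\quad\Omega_s=\{|w-w_*|\le c_1r_s\}.\]
By \eqref{geo}, $Q_s(w_*)\asymp r_s$. Moreover $|z_s'(w_*)|\asymp\omega_s$, because $\Re(i\bar w_*)\ge0$, and $Q_s(w_*)\asymp1$ for $s\le\frac12$. All derivatives being bounded, we can fix $c_1$ so small that
\begin{equation}\label{disc}
Q_s(w)\asymp r_s,\qquad|z_s'(w)/z_s'(w_*)-1|\le\tfrac12\qquad\text{for }|w-w_*|\le2c_1r_s.
\end{equation}

\section{Deviation inequalities for admissible flows}\label{s2}

Fix an admissible flow and take $\mu=\mu_B$. The estimates of this section are uniform over such flows.

\subsection{A local law}

Fix a centre with $D_T\ge D_0$, where $D_0$ is a large constant. We often omit the index $s$, and write $z=z_s(w)$,
\[R=(W_sW_s^*-z)^{-1},\qquad g=\tfrac1n\Tr R,\qquad\Delta=g-\mm_s(w),\]
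\[G=\begin{pmatrix}-u&W_s\\W_s^*&-v\end{pmatrix}^{-1}
=\begin{pmatrix}vR&RW_s\\W_s^*R&v^{-1}(W_s^*RW_s-I)\end{pmatrix}.\]
The index $i$ refers to the first block, $k$ to the second, and $p,q$ to either. The traces of the diagonal blocks are
\begin{equation}\label{traces}
n(\varphi+v\Delta)\quad\text{and}\quad n(\psi+u\Delta).
\end{equation}
The singular value decomposition gives $\|G\|\lesssim1+\|R\|$ and $\|G\|_F^2\lesssim n+\|R\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. In particular, at time $0$ we have $\|G\|\le\Lambda_*/4$ near $\mathcal A$, for a constant $\Lambda_*\geq1$.

Set $\Lambda_s=\Lambda_*$ if $D_s\ge n^{\eps/10}$, and $\Lambda_s=n^{\eps/4}$ otherwise. In the latter case $r_s\le n^{-1/4}$. So in both cases
\[\Lambda_s\le n^{\eps/4},\qquad\Lambda_s^4\lesssim r_s^{-1/4}.\]
Say that $(P_s)$ holds if, for every $w\in\Omega_s$, the resolvent exists and
\[|\Delta|\le(nr_s)^{-1/2}=\omega_sD_s^{-1/2},\qquad\max_{p,q}|G_{pq}|\le\Lambda_s.\]

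\begin{prop}\label{local}
With probability at least $1-Ce^{-D_T^c}$, for all $s\le T$, property $(P_s)$ holds and $|\Delta|\lesssim(nr_s)^{-1/2}D_s^{-\eps/2}$ on $\Omega_s$.
\end{prop}

We first show that $(P_s)$ gives control on a slightly larger disc. Let $l_s=c_2r_sD_s^{-1/2}$, with $c_2\leq c_1$ small. Let $\Omega_s^+$ be the disc of radius $c_1r_s+l_s$ about $w_*$, and $d=d_s(w)$ the distance from $w$ to its boundary.

\begin{lem}\label{extend}
Assume $(P_s)$. Then $G$ exists on $\Omega_s^+$ and satisfies there
\begin{equation}\label{plus}
\|G\|_F^2\lesssim n/r,\qquad|\Delta|\lesssim(nr)^{-1/2},\qquad|G_{pq}|\lesssim\Lambda.
\end{equation}
This remains true after one entry of $W_s$ is changed by at most $n^{-\eps}$. Furthermore, on $\Omega_s$,
\begin{equation}\label{cols}
\|G\|\lesssim\frac1{\omega d},\qquad\|Ge_p\|^2+\|G^*e_p\|^2\lesssim\frac\Lambda{\omega d}.
\end{equation}
\end{lem}

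\begin{proof}
If $\iota\ge2c_1r$, then $\Im w\asymp\omega$ on $\Omega_s$. Otherwise $\omega\asymp r$, and we use the following fact. For $t\le c_1r/2$, any $w\in\Omega_s$ with $|\Im w|<t$ lies within $8t$ of a point $\tilde w\in\Omega_s$ with $\Im\tilde w=t$. To find $\tilde w$, move towards the top of the disc. We write $\tilde z=z_s(\tilde w)$.

At non-real points of $\Omega_s$, \eqref{geo} and \eqref{disc} give
\[\|R\|_F^2=\frac{n\Im g}{\Im z}\lesssim\frac nr\Big(1+\frac{(nr)^{-1/2}}{|\Im w|}\Big).\]
Take $t=c_0(nr)^{-1/2}$ with $c_0$ small. If $|\Im w|\ge t$, this is $O(n/(c_0r))$. If not, then $|z-\tilde z|\,\|R(\tilde z)\|\lesssim\sqrt{c_0}$, so the resolvent identity gives the same bound at $w$. Hence $\|R\|_F^2\lesssim n/r$ on $\Omega_s$. As $\omega l=c_2\sqrt{r/n}$, the resolvent identity extends this to $\Omega_s^+$ when $c_2$ is small. It follows that $|\Delta'|\lesssim\omega/r$ there, which gives the bound on $\Delta$.

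By \eqref{disc}, $z_s(\Omega_s^+)$ contains a disc of radius $c\omega d$ about $z$, and it contains no eigenvalue. This gives the bound on $\|G\|$.

Let $\bx,\bx'$ be coordinate vectors of $\mathbb C^n$ or columns of $W_s$. Then $|\bx^*R\bx'|\lesssim\Lambda$ on $\Omega_s$. For $|\Im w|\ge d/4$,
\[\|R^*\bx\|^2=\|R\bx\|^2=\frac{\Im(\bx^*R\bx)}{\Im z}\lesssim\frac\Lambda{\omega d}.\]
At the other points take $t=d/4$ and use $\|R(z)\bx\|\le(1+|z-\tilde z|\|R(z)\|)\|R(\tilde z)\bx\|$. The same inequality gives $\|R\bx\|^2\lesssim\Lambda/(\omega l)$ on $\Omega_s^+$. The resolvent identity then gives $|\bx^*R\bx'|\lesssim\Lambda$ there, completing \eqref{plus}. Since
\[\|W_s^*R\bx\|^2=\bx^*R^*\bx+z\|R\bx\|^2,\]
we obtain \eqref{cols}, as well as $\|Ge_p\|^2+\|G^*e_p\|^2\lesssim\Lambda\sqrt{n/r}$ on $\Omega_s^+$.

Finally, change the entry $(i,k)$ by at most $n^{-\eps}$. Since $n^{-\eps}\Lambda\to0$, the new inverse exists and equals $G+GEG$, where $E$ is supported on $\{i,k\}^2$ and $\|E\|\lesssim n^{-\eps}$. The correction has entries $O(\Lambda)$ and trace norm $O(\sqrt{n/r})$. So \eqref{plus} persists.
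\end{proof}

Let $s^*$ be the infimum of the times at which $(P_s)$ fails. Then $s^*>0$. For $s\le s^*\wedge T$, the left limit $W_{s-}$ satisfies $(P_s)$, and so $W_s$ satisfies \eqref{plus}. Put
\[F_s(w)=\Tr\log(W_sW_s^*-z_s(w))-\mathcal L_s(w).\]
Then $F_0=0$ and, by \eqref{ident}, $F_s'=-nz_s'\Delta$. Adding $x$ to the entry $(i,k)$ changes $F$ by
\begin{equation}\label{Phi}
\Phi=\log\big[(1+xG_{ki})(1+\bar xG_{ik})-|x|^2G_{ii}G_{kk}\big].
\end{equation}

\begin{lem}\label{drift}
Up to time $s^*$, the increments $\Phi$ and the drift density $\Pi_s$ of $F$ extend analytically to $\Omega_s^+$ and are real on the real axis. On $\Omega_s^+$, the jumps of $F$ are $O(n^{-3\eps/4})$, its bracket density is $O(1/r)$, and
\[\Pi_s=-nz\Delta^2-(2-\beta)(g+z\partial_zg)+O(\mathcal E_s),\qquad\mathcal E_s=r^{-3/4}+\nu r^{-1/4}.\]
In particular, $|\Pi_s|\lesssim r^{-1}+\nu r^{-1/4}$.
\end{lem}

\begin{proof}
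The first assertion holds because $|x|\Lambda\le n^{-3\eps/4}$ and $G$ is Hermitian for real $w$. Expanding \eqref{Phi},
\begin{multline*}
\Phi=xG_{ki}+\bar xG_{ik}-|x|^2G_{ii}G_{kk}-\tfrac12(x^2G_{ki}^2+\bar x^2G_{ik}^2)\\
+O\big(|x|^3\Lambda^2(|G_{ik}|+|G_{ki}|)+|x|^4\Lambda^4\big).
\end{multline*}
Insert this in \eqref{ito} and use $\sum J_{ik}^2\lesssim n^2$. The bracket density is $O(\|G\|_F^2/n+\Lambda^4)=O(1/r)$. By Cauchy--Schwarz, the remainder contributes $O(\Lambda^2r^{-1/2}+\Lambda^4)$ to the drift. Extending the sum of the quadratic terms to the frozen entries costs $O(\nu\Lambda^2)$. These errors are $O(\mathcal E_s)$.

By \eqref{traces}, the quadratic terms then sum to
\[-n(\varphi+v\Delta)(\psi+u\Delta)-(2-\beta)\tfrac1n\Tr(RW_sW_s^*R),\]
and $\frac1n\Tr(RW_sW_s^*R)=g+z\partial_zg$. Up to a term independent of $s$, we have $F=\log\det G^{-1}-ns\varphi\psi$. Hence
\[\partial_sF=n\psi(\varphi+v\Delta)+n\varphi(\psi+u\Delta)-n\varphi\psi.\]
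Adding the last two displays proves the formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Fix $s_1\le T$ and $w\in\Omega_{s_1}$. In Steps 1 and 2, the quantities $r,\omega,D,l$ without an index are taken at time $s_1$, and all processes are stopped at $s_1\wedge s^*$. Note that $d_s(w)\gtrsim s_1-s+l$ for $s\le s_1$.

\emph{Step 1: the trace.} Apply Cauchy's formula, on the circle of radius $d_s(w)$, to the bounds of Lemma \ref{drift}. The total drift of $F'(w)$ is at most
\[C\int_0^{s_1}\frac{r_s^{-1}+\nu r_s^{-1/4}}{s_1-s+l}\,ds\lesssim\frac{D^{1/4}\log D}r,\]
since $\nu r^{3/4}\le(nr^3)^{1/4}\le D^{1/4}$. Its bracket is at most
\[C\int_0^{s_1}\frac{ds}{r_s(s_1-s+l)^2}\lesssim\frac{D^{1/2}}{r^2}.\]
Its jumps are $O(n^{-3\eps/4}/l)=O(D^{1/2-3\eps/4}/r)$, because $D\lesssim n$. By Freedman's inequality, with probability $1-Ce^{-D^c}$ we have $\sup|F_s'(w)|\le D^{1/2-\eps/2}/r$. On this event,
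\begin{equation}\label{better}
|\Delta_s(w)|\lesssim(nr)^{-1/2}D^{-\eps/2}\qquad(s\le s_1\wedge s^*).
\end{equation}

\emph{Step 2: the entries, when $D\ge n^{\eps/10}$.} Here $\Lambda_s=\Lambda_*$ for $s\le s_1$. Put $E=xe_ie_k^*+\bar xe_ke_i^*$ and $K_{ik}=(|G_{pi}|+|G_{pk}|)(|G_{iq}|+|G_{kq}|)$. Adding $x$ to the entry $(i,k)$ changes $G_{pq}$ by
\[-(GEG)_{pq}+(GEGEG)_{pq}+O(|x|^3K_{ik}).\]
Sum the quadratic terms over all entries and add $\partial_sG_{pq}=-(G\operatorname{diag}(\psi,\varphi)G)_{pq}$. By \eqref{traces}, the result is
\[\Delta\,(G\operatorname{diag}(u,v)G)_{pq}+\frac{2-\beta}n\sum_{i,k}(G_{pi}G_{ki}G_{kq}+G_{pk}G_{ik}G_{iq}).\]
By Lemma \ref{extend}, this is at most
\[C\big(|\Delta|+\|G\|/n\big)\|G^*e_p\|\|Ge_q\|\lesssim(nr_s)^{-1/2}/(\omega_sd_s).\]
We have $K_{ik}\le|G_{pi}|^2+|G_{pk}|^2+|G_{iq}|^2+|G_{kq}|^2$. The row and column conditions on the flow therefore bound the remainders and the frozen terms by $C(n^{-1/2}+n^{-3/4})/(\omega_sd_s)$. So the drift density is $O(D_s^{-1/2}/d_s)$. The bracket density is at most
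\[\frac Cn\|G^*e_p\|^2\|Ge_q\|^2+\frac C{n^2}\sum J_{ik}^2K_{ik}^2\lesssim\frac1{n\omega_s^2d_s^2}.\]
Thus the total drift is $O(D^{-1/2}\log n)$, the bracket is $O(D^{-1/2})$, and the jumps are $O(n^{-\eps})$. With probability $1-e^{-n^c}$, all entries of $G(w)$ stay below $\Lambda_*/2$.

\emph{Step 3: a net.} Divide time into blocks on which $r_s$ varies by a factor at most $2$. In each block choose $O(D_s^3)$ pairs $(s_1,w_1)$, with $w_1\in\Omega_{s_1}$, having the following property. For every $s$ in the block and every $w\in\Omega_s$, some pair satisfies $0\le s_1-s\le r_s/D_s$ and $|w-w_1|\lesssim r_s/D_s$. Include among the $s_1$ the time, if any, at which $D_s=n^{\eps/10}$.

Since $D_s$ varies geometrically from block to block, Steps 1 and 2 hold at all pairs with probability $1-Ce^{-D_T^c}$. By \eqref{plus} and Cauchy's estimate, passing from $w_1$ to $w$ changes $\Delta$ by $O((nr_s)^{-1/2}D_s^{-1/2})$ and $G_{pq}$ by $O(\Lambda_sD_s^{-1/2})$. Hence, for $s\le s^*\wedge T$, the announced bound on $\Delta$ holds on $\Omega_s$, and $|G_{pq}|\le\frac34\Lambda_s$ whenever $D_s\ge n^{\eps/10}$.

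If $D_T\ge n^{\eps/10}$, the inequalities of $(P_s)$ are thus strict at $s^*\wedge T$. By right-continuity, $(P_s)$ never fails.

\emph{Step 4: the entries at small scales.} Suppose that $D_T<n^{\eps/10}$. Define $r^\circ$ and $\omega^\circ=r^\circ+\iota$ by $nr^\circ(\omega^\circ)^2=n^{\eps/5}$. If $\iota<r^\circ$, rotate $w_*$ away from the real axis by the angle $r^\circ$. In either case, then move radially outwards by $Cr^\circ$. This gives a centre $w^\circ$ with
\[|w^\circ-w_*|\lesssim r^\circ,\qquad Q_T(w^\circ)\asymp r^\circ,\qquad\Im w^\circ\asymp\omega^\circ.\]
The case already proved applies to it. So, with probability $1-e^{-n^c}$, the entries of $G(w^\circ)$ are bounded by $\Lambda_*$ at all times.

Let $s\le s^*\wedge T$ satisfy $D_s<n^{\eps/10}$, let $w\in\Omega_s$, and put $z^\circ=z_s(w^\circ)$. Then $r_s\le r^\circ$ and $|z-z^\circ|\lesssim r^\circ\omega^\circ\asymp\Im z^\circ$. For $\bx,\bx'$ as above, $\|R(z^\circ)\bx\|^2\lesssim1/\Im z^\circ$. Using the resolvent identity twice, and then \eqref{plus},
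\[|\bx^*R(z)\bx'|\lesssim1+r^\circ\omega^\circ\|R(z)\|\lesssim(n^{\eps/5}r^\circ/r_s)^{1/2}\le n^{\eps/5}.\]
The last step uses $r^\circ/r_s\le n^{\eps/5}/D_s$. Hence $|G_{pq}|\le\Lambda_s/2$, and we conclude as in Step 3.
\end{proof}

\subsection{The counting function}

Let $\mathcal N(E)$ be the number of eigenvalues of $W_TW_T^*$ in $(-\infty,E]$.

\begin{prop}\label{count}
Let $C\le D\le c\bar a$, with $C$ large and $c$ small. There is a real martingale $M$ starting at $0$, with jumps at most $1$ and $\langle M\rangle_T\lesssim\log\bar a$, such that with probability at least $1-Ce^{-D^c}$,
\[\pi(\mathcal N(\gamma_a^\mu)-a)=M_T+O(D+\nu),\qquad\langle M\rangle_T=\beta^{-1}\log(\bar a/D)+O(\nu).\]
\end{prop}

\begin{proof}
Put $\theta=D/(n\Im w_a)$, which is at most a small multiple of $(\Im w_a)^2$. Since $|z_T'(w_a)|\asymp\Im w_a$, local inversion gives a centre $w_*$ with $z_T(w_*)=\gamma_a^\mu+i\theta$ and $|w_*-w_a|\le\frac12\Im w_a$. For this centre,
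\[\iota\asymp\Im w_a,\qquad\rho=\theta/\iota,\qquad D_T\asymp D,\qquad\iota/\rho\asymp\bar a/D.\]
Let $M$ be the martingale part of $-\Im F_s(w_*)$, stopped at $s^*$. We work on the event of Proposition \ref{local}.

For real $x$,
\[\Big|\pi\1_{x\le0}-\arg(x+i)+\frac x{1+x^2}\Big|\le\frac C{1+x^2}.\]
Summing over $x=(\lambda_j-\gamma_a^\mu)/\theta$ gives, at $z=z_T(w_*)$,
\[\pi\mathcal N(\gamma_a^\mu)=-\Im F_T(w_*)-\Im\mathcal L_T(w_*)-n\theta\Re g+O(n\theta\Im g).\]
We have $g=\mm_T(w_*)+O(\iota)$ and $n\theta\iota\asymp D$. By \eqref{ident},
\[\mathcal L_T(w_*)=\mathcal L_T(w_a)-in\theta\,\mm_T(w_*)+O(D).\]
Therefore $\pi(\mathcal N(\gamma_a^\mu)-a)=-\Im F_T(w_*)+O(D)$.

Let $s_0$ be the first time at which $r_s\le4\iota/c_1$. For $s<s_0$, the disc of radius $c_1r_s/2$ about $\Re w_*$ lies in $\Omega_s$. The functions $\Pi_s$ and $\Phi$ are real on its real diameter. By Cauchy's formula, taking imaginary parts at $w_*$ gains a factor $\iota/r_s$ in the bounds of Lemma \ref{drift}. These times thus contribute $O(\nu)$ to the drift of $\Im F$ and $O(1)$ to $\langle M\rangle$. After $s_0$ the bracket density is $O(1/r_s)$. This gives $\langle M\rangle_T\lesssim\log\bar a$, on the whole probability space because of the stopping.

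For $s\ge s_0$ we have $\omega_s\asymp\iota$. Proposition \ref{local} and Cauchy's estimate give, at $w_*$,
\begin{equation}\label{small}
n|\Delta|^2+\frac{|\Delta|}{\Im z}+|g+z\partial_zg|\lesssim\frac1\iota+\frac{D_s^{-\eps}}{r_s}.
\end{equation}
The right side has integral $O(1)$ over $[s_0,T]$, and $\int\mathcal E_s\,ds\lesssim\nu$. So the total drift of $\Im F$ is $O(\nu)$, which proves the first formula.

The imaginary part of the linear term of $\Phi$ is $2\Re\big(\bar x\,((\Im R)W_s)_{ik}\big)$, where $\Im R=(R-R^*)/2i$. The other terms of $\Phi$ are $O(|x|^2\Lambda^2)$. By \eqref{ito}, the density of $\langle M\rangle$ is therefore, up to $O(\mathcal E_s)$,
\[\frac4{\beta n}\|(\Im R)W_s\|_F^2=\frac2\beta\Big(\frac{\Im(zg)}{\Im z}-\Re(g+z\partial_zg)\Big).\]
By \eqref{ident}, this equals $-\beta^{-1}\partial_s\log\Im z_s$ up to the error in \eqref{small}. Since $\Im z_{s_0}\asymp\iota^2$ and $\Im z_T=\iota\rho$, integration gives the second formula.
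\end{proof}

\subsection{Individual eigenvalues}

\begin{prop}\label{eig}
Let $j\le(1-\eta)n$ in case (L), or $j\le n$ in case (F). Put $\ell_j=\nu+\sqrt{\log(1+\hat\jmath)}$. For $0\le x\le cn$,
\begin{equation}\label{tail}
\P(|\lambda_j-\gamma_j^\mu|>Cx\sigma_j)\le Ce^{-(x/\ell_j)^c}.
\end{equation}
Along any sequence of flows of type (L) with $\nu$ bounded and $j\to\infty$,
\begin{equation}\label{clt}
n\Im\mm_T(w_j)\sqrt{\beta/\log j}\;(\lambda_j-\gamma_j^\mu)\longrightarrow N(0,1)\quad\text{in law}.
\end{equation}
\end{prop}

\begin{proof}
We first exclude outliers. A real centre $w_*\in[-\varrho_1,w_0)$ has $\rho\asymp w_0-w_*$, $\gamma_0^\mu-z_T(w_*)\asymp\rho^2$ and $D_T=n\rho^3$. Each dyadic range of $\rho$ is covered by boundedly many discs $\Omega_T$, and $z_T(-\varrho_1)<0$. Proposition \ref{local} and a union bound give
\begin{equation}\label{out}
\P(\lambda_1<\gamma_0^\mu-tn^{-2/3})\le Ce^{-t^c}.
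\end{equation}
In case (F), \eqref{bvh} applied to $W_T-B$ shows that $\lambda_n\le\varrho_1\le z_T(\varrho_1)$ with probability $1-e^{-n^c}$. The same covering then gives $\P(\lambda_n>\gamma_n^\mu+tn^{-2/3})\le Ce^{-t^c}$ for $t\le n$.

For \eqref{tail} we may assume $x\ge C\ell_j$. Let $a=j\pm x$ be such that $\bar a\gtrsim x$. Apply Proposition \ref{count} with $D$ a small multiple of $x$, and then Freedman's inequality:
\[\P(|\mathcal N(\gamma_a^\mu)-a|\ge x)\le Ce^{-x^c}+2e^{-cx^2/(\log\bar a+x)}\le Ce^{-(x/\ell_j)^{c'}}.\]
This event contains $\{\lambda_j>\gamma_{j+x}^\mu\}$, respectively $\{\lambda_j\le\gamma_{j-x}^\mu\}$. Together with \eqref{spacing}, this handles deviations away from the nearer edge. It also handles deviations towards that edge when $x\le\hat\jmath/4$. In case (L), the edge meant is always the left one.

If $x>\hat\jmath/4$, the distance from $\gamma_j^\mu$ to that edge is $O(x\sigma_j)$. A deviation of $Cx\sigma_j$ towards it then produces an outlier at distance at least $x\sigma_j\gtrsim x^{2/3}n^{-2/3}$. So \eqref{out} or its right-hand version applies, and \eqref{tail} follows.

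For \eqref{clt}, fix a real $x$ and take $a=j+x\sqrt{\log j}$ and $D=\log\log j$. By Proposition \ref{count} and the martingale central limit theorem,
\[\P(\lambda_j\le\gamma_a^\mu)=\P(\mathcal N(\gamma_a^\mu)\ge j)\longrightarrow\P(N(0,1)\le\pi x\sqrt\beta).\]
Since $|w_a-w_j|=o(\Im w_j)$, \eqref{spacing} gives $\gamma_a^\mu-\gamma_j^\mu=(1+o(1))\pi x\sqrt{\log j}/(n\Im\mm_T(w_j))$.
\end{proof}

\section{Variance bounds for covariance matrices}\label{s3}

We now remove the conditioning. Write $\gamma_j^B=\gamma_j^{\mu_B}$ if $\mu_B$ is admissible, and $\gamma_j^B=0$ otherwise.

\subsection{From the left edge through the bulk}

\begin{lem}\label{centre}
For $j\le(1-\eta)n$, we have $\big|\sqrt{\Var(\gamma_j^B)}-h_j\big|\le O(\kappa)h_j+C/n$.
\end{lem}

\begin{proof}
In this proof, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\kappa$. Fix $(i,k)$, and let $B^x$ be $B$ with this entry replaced by $x$. Let $G$ be the matrix of Section \ref{s2} for $B^0$ at time $0$. Taking suprema over a fixed neighbourhood of $\mathcal A$, put
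\[U=\sup\big(|G_{ii}+w^{-1}|+|G_{kk}+1|\big),\qquad U'=\sup\big(|G_{ik}|+|G_{ki}|\big).\]
This neighbourhood stays away from $[0,\infty)$. So $\|G\|\lesssim1$ whatever the matrix, and $U,U'$ are bounded.

We have $G_{ii}+w^{-1}=w^{-1}(RB^0B^{0*})_{ii}$ and $G_{kk}+1=(B^{0*}RB^0)_{kk}$. Hence $U$ is at most a constant times the sum of the squared norms of row $i$ and column $k$, and $\E U^2\lesssim\E U\lesssim\kappa^2$.

Next, $\E U'^2\lesssim1/n$. For $B$ in place of $B^0$, this follows from $\|G\|_F^2\lesssim n$, exchangeability and Cauchy's formula. Passing from $B$ to $B^0$ changes $G$ by $O(|B_{ik}|)$.

Let $\Psi$ be as in \eqref{vary}, for the spectral measures of $B^0$ and $B^x$. The determinant identity in \eqref{Phi} gives
\[e^{\Psi}=1-|x|^2/w+O\big(|x|U'+|x|^2(U+U')\big),\qquad|1-|x|^2/w|\asymp1+|x|^2.\]
We claim that, on $\mathcal A$,
\[\big|\Im\Psi-\arg(1-|x|^2/w)\big|\lesssim|\Im w|\,\big(|x|U'+(U+U')\min(|x|^2,1)\big).\]
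If $|x|$ or $U+U'$ is small, take logarithms. The difference $\Psi-\log(1-|x|^2/w)$ is analytic and real on the negative axis, which provides the factor $|\Im w|$. Otherwise the claim follows from \eqref{rank}, since both terms on the left are $O(|\Im w|)$.

Outside an event of probability $e^{-cn}$ depending only on $B^0$, all the measures $\mu_{B^x}$ are admissible. Then \eqref{vary}, \eqref{dens} and the position of $w_j$ give
\begin{equation}\label{infl}
\gamma_j^{B^x}-\gamma_j^{B^0}=f(x)+\frac1n\,O\big(|x|U'+(\kappa+U+U')\min(|x|^2,1)\big),
\end{equation}
where
\[f(x)=\frac{\gamma_j}{\sqrt{mn}\,\sin\alpha_j}\arg\Big(1+\frac{e^{i\alpha_j}|x|^2}{\sqrt y}\Big).\]

Take $x=b/\sqrt n$, which is independent of $B^0$, and let $\xi/\sqrt n$ be the terminal value of this entry. Given the information at time $0$, $\xi-b$ has second moment at most $1$ and is bounded by $J$. Hence
\[\E(|\xi|^2-|b|^2)^2\le8\,\E|b|^2+2\,\E J^2\le C.\]
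It follows that the error in \eqref{infl} has $L^2$ norm at most $n^{-2}(O(\kappa)\sqrt{\tau_n}+C)$. Also, $f$ is $O(1/n)$-Lipschitz in $|x|^2$, and $\|f(\xi/\sqrt n)\|_2=h_j/\sqrt{mn}$. So $f(x)$ has mean $O(n^{-2})$, and its standard deviation is within $Cn^{-2}$ of $h_j/\sqrt{mn}$.

Finally, orthogonal projection and the Efron--Stein inequality give
\[mn\Var\big(\E[\gamma_j^B\mid B_{ik}]\big)\le\Var(\gamma_j^B)\le mn\,\E\Var(\gamma_j^B\mid B^0).\]
By \eqref{infl}, the square roots of both outer terms are within $(O(\kappa)\sqrt{\tau_n}+C)/n$ of $h_j$. We conclude by \eqref{order}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{left}]
Let $\xi_{(k)}$ be the $k$-th largest modulus of an entry of $X$. Removing the four largest entries shows that $\lambda_j\le m\xi_{(5)}^2$. As $\P(\xi_{(5)}>x)\le(mn/x^2)^5$, we get $\E\lambda_j^4\le n^C$. Events of probability $e^{-n^c}$ are therefore negligible in second moments. This applies to the event that the flow is not admissible, and to deviations beyond the range of \eqref{tail}.

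Put $Z=\lambda_j-\gamma_j^B$. Integrating \eqref{tail}, and using \eqref{nu} and $\tau_n\le n$,
\begin{equation}\label{Z}
\|Z\|_2\lesssim\ell_j\sigma_j\lesssim\sqrt{\Theta_j}+\tau_nn^{-5/3+4\eps}\lesssim\sqrt{\Theta_j}+n^{-1/30}h_j.
\end{equation}
With Lemma \ref{centre}, this proves the upper bound.

For the asymptotics, passing to subsequences leaves two cases. Suppose first that $\tau_nn^{-2/3}\to\infty$. Then $\Theta_j\lesssim n^{-4/3}=o(h_j^2)$, so $\|Z\|_2=o(h_j)$ and $V_j\sim h_j^2$.

Otherwise $\tau_n=O(n^{2/3})$ and $j\to\infty$, and $\nu$ is bounded. Put
\[\zeta_j^2=\frac{\gamma_j^2}{\sin^2\alpha_j}\,\frac{\log j}{\beta mn},\]
so that $n\zeta_j\to\infty$. Discard the negligible events. By \eqref{tail}, the variables $Z^2/\zeta_j^2$ are uniformly integrable under the conditional laws. By \eqref{clt} and \eqref{dens}, $Z$ then has conditional mean $o(\zeta_j)$ and conditional second moment $(1+O(\kappa)+o(1))\zeta_j^2$, uniformly over admissible flows. As $\gamma_j^B$ is known at time $0$, its covariance with $Z$ is $o(V_j)$.

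In both cases, Lemma \ref{centre} gives $\Var(\lambda_j)=(1+O(\kappa)+o(1))V_j$. Neither $\Var(\lambda_j)$ nor $V_j$ depends on $\kappa$, so we may let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
By Theorem \ref{left} and \eqref{order}, the two variance bounds are equivalent to $\tau_n=O(\log n)$ and $\tau_n=O(n^{2/3})$ respectively. Now
\[\tau_n=\E[|\xi|^4\1_{|\xi|\le\sqrt n}]+n^2\tp(\sqrt n)=\int_0^{\sqrt n}4x^3\tp(x)\,dx,\]
which gives (b). For (a), note in addition that the moment condition implies $\tp(x)=O(x^{-4}\log x)$, by summing over dyadic intervals.
\end{proof}

\subsection{On the whole spectrum}

\begin{lem}\label{norm}
Let $Z$ be an $n\times m$ matrix with i.i.d.\ entries such that $\E Z_{11}=o(1/n)$, $\E|Z_{11}|^2\le\sigma^2/n$ and $\P(|Z_{11}|>n^{-\eps})=O(n^{-7/4})$, where $\sigma>0$ is fixed. With probability $1-O(n^{-16})$,
\[\|Z\|\le C\sigma+25\max|Z_{ik}|,\]
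where $C$ depends only on $A_2$.
\end{lem}

\begin{proof}
The probability that some row or column has $25$ entries above $n^{-\eps}$ is $O(n^{1-75/4})$. Otherwise, these entries form a matrix of norm at most $25\max|Z_{ik}|$. The remaining entries have mean $o(1/n)$, by Cauchy--Schwarz. Apply \eqref{bvh} after centering them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whole}]
Take $\eta=\frac12$ and $\delta=\kappa$. Let $N$ be the number of entries of $W$ of modulus greater than $\kappa$. These entries are frozen, so $N$ is known at time $0$. It is binomial with mean $O(t_n)$, and hence has bounded moments.

Set these entries to zero, and denote the resulting objects by $\widehat W_s$, $\widehat B$, $\hat\lambda_j$. The entries of $\sqrt n\widehat B$ have mean $O(n^{-3/2})$, second moment $\kappa^2+O(1/n)$ and bounded fourth moment. By Lemma \ref{norm}, the event $\mathcal G=\{\|\widehat B\|^2\le\kappa\}$ has probability $1-O(n^{-16})$. With probability $1-O(n^{-16})$, therefore, $\widehat W_s$ is an admissible flow of type (F) with $\nu$ bounded. Since $\hat\lambda_n\lesssim n^2$ always, events of probability $O(n^{-16})$ contribute $O(n^{-12})$ to second moments of the $\hat\lambda_j$.

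\emph{Step 1: the centering.} We show that, for all $j$,
\begin{equation}\label{bias}
\E\big[(\gamma_j^{\widehat B}-\gamma_j)^2\1_{\mathcal G}\big]\lesssim n^{-2}.
\end{equation}
Let $\mu_\kappa$ be the dilation of $\mu_{m,n}$ by $\kappa^2$. Its Stieltjes transform $\varphi_\kappa$ solves
\begin{equation}\label{mp}
1+w\varphi=y-y/(1+\kappa^2\varphi).
\end{equation}
The substitution $w=(\zeta+\kappa^2)(\zeta+\kappa^2y)/\zeta$ gives
\[\varphi_\kappa=-\frac1{\zeta+\kappa^2},\qquad z_T=\frac{(\zeta+1)(\zeta+y)}\zeta,\qquad\mm_T=-\frac1{\zeta+1}.\]
The arc becomes the upper half of $\{|\zeta|=\sqrt y\}$, on which $\pi^{-1}\Im\mm_T$ is the density of $\mu_{m,n}$ at $z_T$. Thus $\gamma_j^{\mu_\kappa}=\gamma_j$.

Let $\hat\varphi$ be the Stieltjes transform of $\mu_{\widehat B}$. In \eqref{vary}, $\Im\Psi$ vanishes on the real points of $\mathcal A$, and $\Psi'=-n(\hat\varphi-\varphi_\kappa)$. So on $\mathcal G$ we have $|\gamma_j^{\widehat B}-\gamma_j|\lesssim\sup_{\mathcal A}|\hat\varphi-\varphi_\kappa|$, the case $j=n$ following by continuity.

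Let $\mathbf b_k$ be the $k$-th column of $\widehat B$, $R_k$ the resolvent at $w$ without this column, and $q_k=\mathbf b_k^*R_k\mathbf b_k$. Put $\theta=|\Im w|$. The rank one identities read
\[1+w\hat\varphi=y-\frac1n\sum_k\frac1{1+q_k},\qquad n\hat\varphi-\Tr R_k=-\frac{q_k'}{1+q_k}=O(\theta^{-1}),\]
and $|1+q_k|^{-1}\lesssim\theta^{-1}$. Given $R_k$, the variable $q_k-\kappa^2n^{-1}\Tr R_k$ and its derivative have mean and second moment $O(n^{-1}\theta^{-C})$, by the moment bounds on the entries.

The second identity and the Efron--Stein inequality give $\Var(\hat\varphi)\lesssim n^{-2}\theta^{-C}$. Expanding the first identity to second order around $q_k=\kappa^2\E\hat\varphi$ shows that $\E\hat\varphi$ solves \eqref{mp} up to $O(n^{-1}\theta^{-C})$. For $\theta\ge1/n$, $\E\hat\varphi=-1/w+O(\kappa)$ near $\mathcal A$. On this range of values, the right side of \eqref{mp} is $O(\kappa^2)$-Lipschitz in $\varphi$. Therefore
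\[\|(\hat\varphi-\varphi_\kappa)(w)\1_{\mathcal G}\|_2\lesssim n^{-1}\theta^{-C}\]
near $\mathcal A$, the bound being trivial for $\theta<1/n$.

The left side is the norm of an analytic $L^2$-valued function, so its logarithm is subharmonic. As $\log\theta$ is locally integrable, the mean value inequality removes the factor $\theta^{-C}$ on a smaller neighbourhood of $\mathcal A$. Cauchy's formula then bounds the supremum in $L^2$, and \eqref{bias} follows.

\emph{Step 2: the large entries.} For $j\le n/2$, \eqref{rank} gives $|\gamma_j^B-\gamma_j^{\widehat B}|\lesssim N/n$ when both measures are admissible. The theorem then follows from \eqref{Z} and \eqref{bias}.

Let $j>n/2$ and $k=n+1-j$. On $\{N<k\}$ we have $\hat\lambda_{j-N}\le\lambda_j\le\hat\lambda_{j+N}$. Changing the index by at most $N$ multiplies each of $\sigma_j$ and $\ell_j$ by $O(1+N)$. By \eqref{tail} and \eqref{spacing}, the conditional second moment of $\lambda_j-\gamma_j^{\widehat B}$ is $O((1+N)^4\Theta_j)$ for admissible flows. With \eqref{bias}, the event $\{N<k\}$ contributes $O(\Theta_j)$.

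On $\{N\ge k\}$, removing the $k-1$ largest entries gives $\lambda_j\le2\hat\lambda_n+2N\xi_{(k)}^2/n$, and $\xi_{(k)}>\kappa\sqrt n$. Since $\hat\lambda_n\le\varrho_1$ with probability $1-O(n^{-16})$, this event contributes at most
\[Cn^{-12}+Cn^{-2}\,\E[N^2\xi_{(k)}^4\1_{N\ge k}].\]
Sum over the possible positions of the $k$ largest entries. Bound $\xi_{(k)}$ by the modulus of one of them, and $N$ by $k$ plus the number of large entries elsewhere. By independence, the last term is at most
\[C\binom{mn}k\,k^2\,\frac{t_n}{n^2}\Big(\frac{t_n}{\kappa^4n^2}\Big)^{k-1}\le(C't_n)^k.\qedhere\]
\end{proof}

\subsection{At the right edge}

\begin{proof}[Proof of Theorem \ref{right}]
Put $\chi=4+8/(3k)\le20/3$. Under (ii), $t_n\lesssim n^{-4/(3k)}$. For $k'=n+1-j\ge k$, this gives $(Ct_n)^{k'}\lesssim2^{-k'}n^{-4/3}\lesssim\Theta_j$. So Theorem \ref{whole} yields (iii), which clearly implies (i).

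Suppose that (ii) fails. There is then a sequence $x_*\to\infty$ with $x_*^\chi\tp(x_*)\to\infty$ and $t^\chi\tp(t)\le2x_*^\chi\tp(x_*)$ for all $t\le x_*$. For a constant $K$ chosen below, set
\[x=x_*/K,\qquad n=\Big\lfloor\min\big(x^2,(K^\chi\tp(x_*))^{-1/2}\big)\Big\rfloor.\]
Then $n\to\infty$, $x\ge\sqrt n$, and
\[n^2\tp(t)\le2(x/t)^\chi\qquad(t\le Kx).\]
Since $\chi\eps<\frac14$, Lemma \ref{norm} applies to $X^*/x$ with $\sigma=1$. Moreover $\P(\xi_{(1)}>C_1x)\le\frac14$ for some $C_1$ depending only on $A_2$, provided $K\ge C_1$. Hence $\|X\|\le C_2x$ with probability at least $\frac12$, where $C_2\ge C_1$ depends only on $A_2$. Choose $K=C_2+2$.

Consider the event that exactly $k$ entries exceed $x_*$ in modulus, that they lie in distinct rows and columns, and that the other entries of the $k\times k$ submatrix they determine have modulus at most $x/k$. As $mn\,\tp(x_*)\lesssim1$, its probability is at least $c(n^2\tp(x_*))^k$. On this event the $k$-th largest singular value of $X$ is at least $(K-1)x=(C_2+1)x$.

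The values of $\lambda_{n+1-k}$ on this event and on $\{\|X\|\le C_2x\}$ differ by at least $x^2/n\ge1$. Thus
\[\Var(\lambda_{n+1-k})\gtrsim(n^2\tp(x_*))^k\gtrsim\min\big(1,\ (x_*^\chi\tp(x_*))^k\,n^{-4/3}\big).\]
The two terms correspond to the two cases in the definition of $n$. So (i) fails.
\end{proof}

\section{Rate of convergence in Wasserstein distance}\label{s4}

\begin{proof}[Proof of Corollary \ref{wass}]
Suppose that $\tp(x)=O(x^{-6}\log x)$, so that $t_n\lesssim n^{-1}\log n$. As in \cite[Section 4]{Da}, transport the mass at $\lambda_j$ onto $[\gamma_{j-1},\gamma_j]$, where $\gamma_0=(1-\sqrt y)^2$. This interval has length $O(\sigma_j)$. By Theorem \ref{whole},
\[\E[W_2^2(L_{m,n},\mu_{m,n})]\lesssim\frac1n\sum_{j=1}^n\Theta_j+\frac1n\sum_{k\ge1}(Ct_n)^k\lesssim\frac{\log n}{n^2}.\]

Conversely, let $K=2+\sqrt{A_2}$. If some entry of $X$ exceeds $K\sqrt n$ in modulus, then $\lambda_n\ge K^2\ge\gamma_n+1$, and so $W_2^2(L_{m,n},\mu_{m,n})\ge1/n$. Hence
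\[\E[W_2^2(L_{m,n},\mu_{m,n})]\gtrsim n^{-1}\min\big(1,n^2\tp(K\sqrt n)\big).\]
The rate $n^{-2}\log n$ therefore forces $\tp(K\sqrt n)\lesssim n^{-3}\log n$. By monotonicity of $\tp$, this is the stated tail condition.
\end{proof}

\end{document}
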